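\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tn}[1]{[\![#1]\!]}

\begin{document}

\title{A Square-Root Law for In-Context Learning in Well-Conditioned Exponential Families with Bounded Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Tang, and Huang model in-context learning as the estimation of a $K$-dimensional parameter from $n$ demonstrations. For exponential families, they bound the expected excessive risk (EER) of maximum likelihood by $r/n+O(K^3/n^{3/2}+K^5/n^2)$, where $r$ is determined by Fisher information. We study how far any learner can improve this bound when the parameter lies in a ball of fixed radius and their Fisher information bounds hold, with fixed constants, on a larger ball. For sub-Gaussian embeddings and a query whose Fisher information has rank at most $q$, we reduce the remainder to $O((K+q^2)/n^2)$. For suitable values of the fixed constants, lower bounds show that the worst-case minimax EER is then of order $\min\{1,q/n+K/n^2\}$. Thus, for a query with a bounded number of answers, order $\sqrt K$ demonstrations suffice for any fixed accuracy and are sometimes necessary, whereas maximum likelihood can require order $K$. Without sub-Gaussianity, $K/n^2$ is replaced by $K\sqrt q/n^2$, and the resulting rate is sharp for $n\ge\sqrt{qK}$.
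\end{abstract}

\section{Introduction}
In-context learning (ICL) allows a pre-trained large language model (LLM) to answer a query after reading a few demonstrations. A common theoretical view is that the demonstrations serve to infer a latent task \cite{Xie}. Liu, Tang, and Huang \cite{LTH} describe the task by a parameter in $\R^K$ and measure performance by the expected excessive risk (EER), the expected Kullback--Leibler (KL) divergence at the query. They show that the EER of the maximum likelihood estimator (MLE) is asymptotically $r/n$. For exponential families, they also give a non-asymptotic bound with a remainder of order $K^3/n^{3/2}+K^5/n^2$. This remainder is small only when $n\gg K^{5/2}$, although a prompt typically contains far fewer than $K$ demonstrations.

One line of statistical research lowers such requirements by removing bias. In exponential families, the MLE of a linear functional can need order $K^2$ samples to reach the parametric rate \cite{Portnoy}, and the jackknife reduces this to about $K^{3/2}$ \cite{Lin}. Higher-order corrections cover $K\le n^\gamma$ for $\gamma<1$ \cite{Kol,KolLi}, and come within logarithmic factors of $K=n$ for analytic functionals \cite{CK}. These guarantees require $K=o(n)$. For general smooth functionals of a Gaussian mean, that condition is necessary even for consistency \cite{KZ}.

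Another line of research treats particular functionals when the parameter cannot be estimated. In regression with known covariate covariance, order $\sqrt K$ samples suffice for the signal strength \cite{Dicker,KV}, and related moment methods apply to generalized linear models \cite{CLM}. These estimators reduce the problem to linear and quadratic functionals. When terms of degree $k$ are needed, as for unknown covariance in \cite{KV}, they cost order $K^{1-1/k}$ samples. The natural parameter of an exponential family is a power series in the mean, in general with terms of every degree. One might therefore expect a nearly linear sample size to be necessary.

We show that this is not so. Because the coefficients of this series are built from moments of a probability distribution, the cost of every fixed degree is only of order $\sqrt K$. All results below concern a parameter ball of fixed radius and Fisher information bounds that do not depend on $K$. The lower bounds use suitable absolute values of these constants. With $q$ bounding the rank of the Fisher information at the query, our contributions are:
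\begin{itemize}
\item a learner with EER at most $r/n+O((K\sqrt q+q^2)/n^2)$, and at most $r/n+O((K+q^2)/n^2)$ for sub-Gaussian embeddings;
\item a lower bound for all learners that gives the minimax order $\min\{1,q/n+K/n^2\}$ in the sub-Gaussian case, and an example where the MLE has EER at least of order $\min\{1,K^2/n^2\}$; and
\item an example showing that, without sub-Gaussianity, the term $K\sqrt q/n^2$ is unavoidable when $n\ge\sqrt{qK}$.
\end{itemize}

Several tools are borrowed. Unbiased estimation of an approximating polynomial follows \cite{LNS,KV}, our change of variable follows Barvinok's interpolation method \cite{Bar}, and the variance calculation uses Hoeffding's decomposition \cite{Hoe}. Computing the norm of a moment tensor from two independent copies is standard, as are the mixture and hypercube methods for lower bounds \cite{IS,Tsy}. The main new ingredient is a dimension-free bound on moment tensors in norms that are stable under composition, and hence under inversion of the mean map.

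\textit{Notation}: We write $\|\cdot\|$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{\F}$ for the Euclidean, operator, and Frobenius norms, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. The symbols $A\T$, $A^*$, $\otimes$, and $\preceq$ denote the transpose, conjugate transpose, Kronecker product, and positive semi-definite order. The logistic function is $\sigma$.

\section{Problem Formulation}
We use the exponential family model of \cite{LTH}. The demonstration inputs $x_1,\dots,x_n$ and the query $x_{\mathrm Q}$ are fixed. The answers $Y_i\sim P^{(\alpha)}(\cdot|x_i)$ are independent, where
\[
P^{(\alpha)}(dy|x)=\exp\bigl(\alpha\T f(x,y)-b(\alpha,x)\bigr)P_Y(dy).
\]
Here $f(x,y)\in\R^K$ is the embedding and $b$ normalizes the distribution. The Fisher information matrix (FIM) is $J(\alpha;x)=\nabla^2b(\alpha,x)$. Set
\[
\bar b(\alpha)=\frac1n\sum_{i=1}^n b(\alpha,x_i),\qquad
\bar J(\alpha)=\nabla^2\bar b(\alpha),\qquad
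r(\alpha)=\frac12\tr\bigl\{J(\alpha;x_{\mathrm Q})\bar J(\alpha)^{-1}\bigr\}.
\]
A \emph{learner} knows the model and the inputs, and maps the answers to a distribution $\hat P$, which need not belong to the family. Its EER is
\[
\ell(\alpha)=\E\,\KL\bigl(P^{(\alpha)}(\cdot|x_{\mathrm Q})\,\big\|\,\hat P\bigr).
\]

Fix $R,\rho,c_1,c_2>0$. The true parameter lies in $\cA=\{\|a\|\le R\}$. We impose the two FIM conditions of \cite{LTH} on the larger ball $\cA^+=\{\|a\|<R+\rho\}$.
\begin{enumerate}
\item[1.] (bounded FIM) For $a\in\cA^+$ and $x\in\{x_1,\dots,x_n,x_{\mathrm Q}\}$, the value $b(a,x)$ is finite and $J(a;x)\preceq c_1I$.
\item[2.] (informative demonstrations) For $a\in\cA^+$, we have $\bar J(a)\succeq c_2I$.
\end{enumerate}
No condition on higher derivatives is needed. Together, the assumptions force the demonstration FIMs to have average rank at least $c_2K/c_1$. As in \cite{LTH}, fixed constants therefore describe demonstrations with rich answers, such as token sequences.

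For $a\in\cA$ and $Y\sim P^{(a)}(\cdot|x)$, let $\xi=f(x,Y)-\nabla b(a,x)$ be the centered embedding. Assumption~1 gives
\begin{equation}\label{eq:mgf}
\E e^{v\T\xi}\le e^{c_1\|v\|^2/2}
\end{equation}
whenever $\|v\|<\rho$. We call the model \emph{sub-Gaussian} if \eqref{eq:mgf} holds for all $v\in\R^K$, all $a\in\cA$, and all demonstration inputs. This is the case, for example, if the FIM upper bound holds on all of $\R^K$.

Let $q\in\{1,\dots,K\}$ bound the rank of $J(a;x_{\mathrm Q})$, and let $\Pi$ be the orthogonal projection onto its range. A query with $q+1$ possible answers has rank at most $q$. The kernel of this FIM consists of the vectors $v$ for which $v\T f(x_{\mathrm Q},Y)$ is almost surely constant. Hence $\Pi$ does not depend on $a$, and $P^{(a)}(\cdot|x_{\mathrm Q})=P^{(\Pi a)}(\cdot|x_{\mathrm Q})$. Also, $r(\alpha)\le c_1q/(2c_2)$.

The worst-case minimax EER is
\[
\ell^*(n,K,q)=\sup_{\text{models}}\ \inf_{\text{learners}}\ \sup_{\alpha\in\cA}\ell(\alpha),
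\]
where the models, including their inputs, satisfy Assumptions~1--2 and have query rank at most $q$. Restricting to sub-Gaussian models defines $\ell^*_{\mathrm{sg}}\le\ell^*$. Throughout, $C$ and $c$ are positive constants that depend only on $(R,\rho,c_1,c_2)$ and may change between occurrences.

\section{Non-Asymptotic Upper Bound of EER}\label{sec:upper}
We first define the learner. Subtracting a constant vector from each $f(x_i,\cdot)$, we may assume $\nabla b(0,x_i)=0$. Write $T_i=f(x_i,Y_i)$. For $\nu\in\R^K$, consider the ridge-regularized likelihood equation
\begin{equation}\label{eq:ridge}
(1-\lambda)u+\lambda\bigl(\nabla\bar b(u)-\nu\bigr)=0 .
\end{equation}
Its solution at $\lambda=1$ and $\nu=\nabla\bar b(\alpha)$ is $\alpha$. With the constant $t$ of Lemma~\ref{lem:poly}, define
\[
\beta=1-e^{-1-2/t},\qquad \phi(w)=-\frac t2\log(1-\beta w),\qquad \tau=\frac{1-e^{-2/t}}{\beta}<1 ,
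\]
so that $\phi(0)=0$ and $\phi(\tau)=1$. For $\lambda=\phi(w)$, equation \eqref{eq:ridge} becomes $u=\phi(w)(\nu+u-\nabla\bar b(u))$. Expanding $\nabla\bar b$ at $0$ and comparing coefficients gives a unique formal solution $u=\sum_{k\ge1}p_k(\nu)w^k$. By induction, $p_k$ is a real polynomial map of degree at most $k$. Put
\[
\Psi=\sum_{k=1}^m\tau^kp_k,\qquad m=\Bigl\lceil\frac{\log(n/d)}{\log(1/\tau)}\Bigr\rceil ,
\]
where $d=\sqrt K$ in the general case and $d=q+\lceil\sqrt K\rceil$ in the sub-Gaussian case.

Let $C_0$ be a sufficiently large constant. If $n<C_0d$, set $\hat\alpha=0$. Otherwise, let $\hat\Psi$ be the U-statistic of $\Psi$. This is the unique function of $(T_1,\dots,T_n)$ that is symmetric, affine in each argument, and equal to $\Psi(\nu)$ at $(\nu,\dots,\nu)$. Let $\hat\alpha$ be the point of $\{\|a\|\le R+\rho/2\}$ nearest to $\Pi\hat\Psi$. The learner outputs $P^{(\hat\alpha)}(\cdot|x_{\mathrm Q})$.

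\begin{theorem}\label{thm:upper}
Under Assumptions~1--2, for every $n\ge1$ and $\alpha\in\cA$, the learner with $d=\sqrt K$ satisfies
\begin{equation}\label{eq:ub}
\ell(\alpha)\le\frac{r(\alpha)}n+C\,\frac{K\sqrt q+q^2}{n^2}.
\end{equation}
If the model is also sub-Gaussian, the learner with $d=q+\lceil\sqrt K\rceil$ satisfies
\begin{equation}\label{eq:ubsg}
\ell(\alpha)\le\frac{r(\alpha)}n+C\,\frac{K+q^2}{n^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{remark}
The leading term is exactly that of \cite{LTH}, and the demonstrations need not be identically distributed. For bounded $q$, the EER vanishes once $n\gg\sqrt K$, although estimating the whole parameter requires order $K$ demonstrations. The constant $C$ obtained from the proof is exponentially large in $R$. The theorem is statistical: we do not claim that the learner is computationally efficient or that an LLM implements it.
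\end{remark}

The same sample size suffices for the probability of any fixed set of answers, whatever the rank of the query.

\begin{corollary}\label{cor:event}
Under Assumptions~1--2, for every measurable set $\mathcal E$ of answers, some estimator of $P^{(\alpha)}(\mathcal E|x_{\mathrm Q})$ has mean squared error at most $C(1/n+K/n^2)$ for all $\alpha\in\cA$.
\end{corollary}
\begin{IEEEproof}
This is proved at the end of the Appendix.
\end{IEEEproof}

\section{Lower Bounds of EER}
In this section, $R=\rho=1/4$, and $c_1$ and $1/c_2$ are sufficiently large absolute constants.

In each example, the answer to the query is either Bernoulli with mean $\sigma(\theta)$ or Gaussian $N(\theta,I)$, apart from independent components whose law is known. Here $\theta$ is a block of $\alpha$, with $\|\theta\|\le1/4$. On this set, the squared Hellinger distance between two query distributions is at least $c\|\theta-\theta'\|^2$. Given any output $\hat P$, choose $\hat\theta$ in this set whose query distribution is nearest to $\hat P$ in Hellinger distance. The triangle inequality, and the fact that KL divergence dominates squared Hellinger distance, give
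\begin{equation}\label{eq:reduce}
\ell(\alpha)\ge c\,\E\|\hat\theta-\theta\|^2 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and take the constants of this section. There is a sub-Gaussian model satisfying Assumptions~1--2, with a finite answer set and $q=1$, in which
\begin{enumerate}
\item[(i)] every learner has $\sup_{\alpha\in\cA}\ell(\alpha)\ge c\min\{1,K/n^2\}$; and
\item[(ii)] for $n\ge2$, the MLE over $\cA$ has $\sup_{\alpha\in\cA}\ell(\alpha)\ge c\min\{1,K^2/n^2\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $p=K-1$ and $\alpha=(\theta,\eta)\in\R\times\R^p$. Let $Y=(B,W)$ be uniform on $\{0,1\}\times\{\pm1\}^p$ under $P_Y$, and set
\[
f(x_i,Y)=(B,BW),\qquad f(x_{\mathrm Q},Y)=(B,0).
\]
In a demonstration, $B$ has mean $\pi=\sigma(\theta+\sum_j\log\cosh\eta_j)$. Given $B=1$, the entries of $W$ are independent with mean vector $\tanh\eta$. For $(u,v)\in\R\times\R^p$,
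\[
(u,v)\T\xi=B\,v\T(W-\tanh\eta)+(B-\pi)(u+v\T\tanh\eta).
\]
The variance of this expression is
\[
\pi\sum_j\frac{v_j^2}{\cosh^2\eta_j}+\pi(1-\pi)(u+v\T\tanh\eta)^2 .
\]
On $\cA^+$, we have $\|\tanh\eta\|\le1/2$, and $\pi$ is bounded away from $0$ and $1$. The variance is therefore within absolute factors of $u^2+\|v\|^2$, which gives Assumptions~1--2. Hoeffding's lemma, applied to $W$ given $B$ and then to $B$, gives sub-Gaussianity.

To prove (i), let $\gamma=\frac1{32}\min\{1,\sqrt p/n\}$ and $h=\sqrt{\gamma/p}$. We compare $\alpha=0$ with the random parameter
\[
\eta=h\epsilon,\qquad\theta=-p\log\cosh h,
\]
where $\epsilon$ is uniform on $\{\pm1\}^p$. Since $x^2/3\le\log\cosh x\le x^2/2$ for $|x|\le1/4$, this parameter lies in $\cA$ and has $|\theta|\ge\gamma/3$. The likelihood ratio of one demonstration relative to $\alpha=0$ is
\[
1-B+B\prod_j(1+\epsilon_jW_j\tanh h).
\]
Let $M=\sum_iB_i$ and let $\epsilon'$ be an independent copy of $\epsilon$. The $\chi^2$ divergence of the mixture from the law at $\alpha=0$ satisfies
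\[
1+\chi^2=\E\prod_j\bigl(1+\epsilon_j\epsilon_j'\tanh^2h\bigr)^M
\le\cosh(nh^2)^p\le e^{n^2\gamma^2/(2p)}\le e^{1/2048}.
\]
The total variation distance is thus below $1/2$. Le Cam's two-point method \cite{Tsy} gives a worst-case squared error of at least $c\gamma^2$, and \eqref{eq:reduce} proves (i).

To prove (ii), take $(\theta,\eta)=(1/8,0)$ and put $\bar W=n^{-1}\sum_iB_iW_i$. Consider the event
\[
n/4\le M\le n\sigma(1/8),\qquad\|\bar W\|^2\ge p/(8n).
\]
The probability of the first condition is positive for each $n\ge2$ and tends to $1/2$. Given the $B_i$, the variable $\|\bar W\|^2$ has mean $pM/n^2$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, the event has probability at least $c$.

Write $(\tilde\theta,\tilde\eta)$ for the MLE and $\tilde\pi$ for its value of $\pi$. The optimality conditions are
\[
M/n-\tilde\pi=\lambda\tilde\theta,\qquad\bar W-\tilde\pi\tanh\tilde\eta=\lambda\tilde\eta,
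\]
where $\lambda\ge0$, and $\lambda=0$ unless the MLE has norm $1/4$. Suppose the event occurs and $|\tilde\theta-1/8|\le1/16$. Then $\tilde\theta>0$, so $\tilde\pi\le\sigma(1/8)$ and hence $1/8-\tilde\theta\ge\|\tilde\eta\|^2/3$. If $\lambda>0$, then $\|\tilde\eta\|^2\ge1/16-9/256$. If $\lambda=0$, then $\|\tilde\eta\|^2\ge\|\bar W\|^2\ge p/(8n)$. In all cases, $|\tilde\theta-\theta|\ge c\min\{1,p/n\}$ on the event. The KL divergence at the query is at least $c(\tilde\theta-\theta)^2$, which proves (ii).
\end{IEEEproof}

\begin{remark}
Part (ii) is a form of the known quadratic barrier for the MLE \cite{Portnoy,Lin}. It shows that no refinement of the MLE analysis could give Theorem~\ref{thm:upper}. Part (i) shows that no learner can lower the order of the remainder $K/n^2$ when $\sqrt K\le n\le cK$.
\end{remark}

The next example shows that the factor $\sqrt q$ in \eqref{eq:ub} is not an artifact of the proof.

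\begin{theorem}\label{thm:rank}
With the constants of this section, suppose $\min\{\sqrt q,n/\sqrt K\}\ge50$. Then
\[
\ell^*(n,K,q)\ge c\min\Bigl\{\frac{K\sqrt q}{n^2},\frac{\sqrt K}{n}\Bigr\}.
\]
\end{theorem}
\begin{IEEEproof}
Set $s=\lfloor\frac1{50}\min\{\sqrt q,n/\sqrt K\}\rfloor\ge1$ and $p=\lfloor K/(4s)\rfloor\ge K/(8s)$. The parameter consists of a symmetric matrix $\Theta\in\R^{2s\times2s}$ and a matrix $\eta\in\R^{2s\times p}$, both with the Frobenius norm. They use $s(2s+1)+2sp\le K$ coordinates. Let the remaining coordinates be independent unit-variance Gaussian location parameters, whose true values will be zero.

Under $P_Y$, take independent standard Gaussian vectors $G\in\R^{2s}$ and $W\in\R^p$. Let the contribution of $(\Theta,\eta)$ to $\alpha\T f(x_i,Y)$ be
\[
\tfrac12G\T\Theta G+G\T\eta W .
\]
Then $(G,W)$ is Gaussian with precision matrix $I-M_\alpha$, where $M_\alpha=\bigl(\begin{smallmatrix}\Theta&\eta\\\eta\T&0\end{smallmatrix}\bigr)$. For a direction $v$ in these coordinates,
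\[
v\T J(\alpha;x_i)v=\tfrac12\tr\bigl\{((I-M_\alpha)^{-1}M_v)^2\bigr\},\qquad
\|v\|\le\|M_v\|_{\F}\le\sqrt2\,\|v\|.
\]
Since $\|M_\alpha\|_{\op}\le1/\sqrt2$ on $\cA^+$, the demonstrations satisfy Assumptions~1--2. At the query, only an additional standard Gaussian component of $Y$ is tilted, and its law becomes $N(\theta,I)$. Here $\theta$ is the lower-left $s\times s$ block of $\Theta$. The query FIM is bounded by $I$ and has rank $s^2\le q$.

We now define a prior. Let $V$ be uniform on $\{\pm1\}^{s\times s}$, and let $Z\in\R^{s\times p}$ be an independent standard Gaussian matrix. Put
\[
\gamma=\frac{\sqrt{ps}}{8n},\qquad U_V=\begin{pmatrix}I\\V/\sqrt s\end{pmatrix},\qquad
\eta=\sqrt{\gamma/p}\;U_VZ,\qquad\Theta=-\eta\eta\T .
\]
For every such parameter, $G\sim N(0,I)$ and $W|G\sim N(\eta\T G,I)$. Stack the demonstrations as the rows of $\mathbf G$ and $\mathbf W$. Given $V$ and $\mathbf G$, the $p$ columns of $\mathbf W$ are independent and centered Gaussian with covariance
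\[
\Sigma_V=I+\mathbf G\Gamma_V\mathbf G\T/p,\qquad\Gamma_V=\gamma U_VU_V\T .
\]
If $V$ and $V'$ differ in one entry, then $\Delta=\Gamma_V-\Gamma_{V'}$ has trace zero and $\|\Delta\|_{\F}^2\le16\gamma^2/s$. For $\Sigma,\Sigma'\succeq I$, the sum of the two KL divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ is
\[
\tfrac12\tr\{\Sigma^{-1}(\Sigma-\Sigma')(\Sigma')^{-1}(\Sigma-\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|_{\F}^2 .
\]
The KL divergence between the data laws given $V$ and $V'$ is therefore at most
\[
\frac{\E\|\mathbf G\Delta\mathbf G\T\|_{\F}^2}{2p}
=\frac{n(n+1)\|\Delta\|_{\F}^2}{2p}\le\frac{16n^2\gamma^2}{ps}=\frac14 .
\]
Their total variation distance is below $1/2$. By Assouad's method \cite{Tsy}, every estimator of $V$ makes at least $s^2/4$ sign errors in expectation.

Apply this to the entrywise sign of $-\hat\theta$. Since $\theta=-\gamma VZZ\T/(p\sqrt s)$, the number of errors is at most
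\[
\Bigl\|\frac{\sqrt s}{\gamma}\hat\theta+V\Bigr\|_{\F}^2
\le\frac{2s}{\gamma^2}\|\hat\theta-\theta\|_{\F}^2+2\|V(ZZ\T/p-I)\|_{\F}^2 .
\]
The last term has mean $2s^2(s+1)/p\le0.02s^2$. The parameter belongs to $\cA$ whenever $\|\eta\|_{\F}^2\le1/32$. As $\E\|\eta\|_{\F}^2=2\gamma s\le1/400$, this fails with probability at most $0.08$, and on that event we bound the number of errors by $s^2$. Using \eqref{eq:reduce} on its complement gives
\[
\frac{s^2}4\le0.1s^2+\frac{Cs}{\gamma^2}\sup_{\alpha\in\cA}\ell(\alpha).
\]
Hence $\sup_{\alpha\in\cA}\ell(\alpha)\ge cs\gamma^2\ge csK/n^2$, as required.
\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
With the constants of this section, for all $n\ge1$, $K\ge2$, and $1\le q\le K$,
\[
\ell^*_{\mathrm{sg}}(n,K,q)\asymp\min\Bigl\{1,\frac qn+\frac K{n^2}\Bigr\},
\]
where $\asymp$ denotes equality up to constant factors. If moreover $n\ge\sqrt{qK}$, then
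\[
\ell^*(n,K,q)\asymp\min\Bigl\{1,\frac qn+\frac{K\sqrt q}{n^2}\Bigr\}.
\]
For each fixed $q$, the second formula holds for all $n$, with constants that also depend on $q$.
\end{corollary}
\begin{IEEEproof}
For the upper bounds, use Theorem~\ref{thm:upper} when $n\ge q$, and note that $\hat\alpha=0$ always has EER at most $c_1R^2/2$. For the lower bounds, consider demonstrations with law $N(\alpha,I)$ and a query with law $N(\theta,I)$, where $\theta$ consists of the first $q$ coordinates. This model is sub-Gaussian. The standard bound for a bounded Gaussian mean \cite{Tsy} and \eqref{eq:reduce} give $\ell^*_{\mathrm{sg}}\ge c\min\{1,q/n\}$. Combine this with Theorem~\ref{thm:lower}(i). When $n\ge\sqrt{qK}$ and $\sqrt q\ge50$, also use Theorem~\ref{thm:rank}.
\end{IEEEproof}

\begin{remark}
For sub-Gaussian models, the worst-case number of demonstrations needed for a small EER $\varepsilon$ is of order $q/\varepsilon+\sqrt{K/\varepsilon}$. The tails of the embedding can change the minimax rate polynomially. For $q\asymp K^{1/3}$ and $n=\lceil\sqrt{qK}\rceil$, we get $\ell^*_{\mathrm{sg}}\asymp K^{-1/3}$ but $\ell^*\asymp K^{-1/6}$.
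\end{remark}

\section{Conclusion}
For well-conditioned exponential families on a ball of fixed radius, the remainder in the EER bound of \cite{LTH} can be reduced to order $K/n^2$ at queries of bounded rank. The resulting rate is minimax optimal, and the MLE does not attain it. For sub-Gaussian models, we obtained the minimax order at every query rank. Without sub-Gaussianity, our bounds need not match when $q$ grows and $n<\sqrt{qK}$. That range and the case of unbounded parameter sets are not settled here.

\appendix[Proof of Theorem~\ref{thm:upper}]
The argument has four steps. We first bound moment tensors in a norm that is stable under composition. We then transfer this bound to the polynomial $\Psi$, compute the variance of its U-statistic, and expand the KL divergence.

\subsection{Moment tensors}
The two cases are treated together. For a complex matrix $F$, define
\[
\begin{array}{llll}
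\text{general case:}&\|F\|_\star=\|FF^*\|_{\F}^{1/2},&d=\sqrt K,&\omega=\sqrt q;\\[3pt]
\text{sub-Gaussian case:}&\|F\|_\star=\max_{\Pi'}\|\Pi'F\|_{\F},&d=q+\lceil\sqrt K\rceil,&\omega=1,
\end{array}
\]
where $\Pi'$ ranges over orthogonal projections of rank at most $d$. The first norm is the $\ell_4$ norm of the singular values, and the second is the $\ell_2$ norm of the $d$ largest ones. Both equal the Euclidean norm on row and column vectors. In both cases, $\|I_K\|_\star^2\le d$ and $\|\Pi F\|_{\F}^2\le\omega\|F\|_\star^2$. Our goal is
\begin{equation}\label{eq:goal}
\ell(\alpha)\le r(\alpha)/n+C(\omega d^2+q^2)/n^2 ,
\end{equation}
which implies \eqref{eq:ub} and \eqref{eq:ubsg}.

Identify a $k$-linear map on $\mathbb C^K$ with a matrix $A$ that has $K^k$ columns, and set
\[
\tn A=\sup\bigl\{\|A(F_1\otimes\dots\otimes F_k)\|_\star:\ \|F_i\|_\star\le1\bigr\}.
\]
Each $F_i$ has $K$ rows and any number of columns. This is the Euclidean norm for $k=0$ and the operator norm for $k=1$. It dominates the multilinear operator norm. It is invariant under permutations of the arguments, so symmetrization does not increase it. Taking $F_i$ proportional to $I$ gives
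\begin{equation}\label{eq:frob}
\|\Pi A\|_{\F}^2\le\omega d^k\tn A^2 .
\end{equation}
The definition also gives $\tn{A(A_1\otimes\dots\otimes A_k)}\le\tn A\prod_i\tn{A_i}$ for multilinear maps $A_i$. If $A'$ is scalar-valued, then $\tn{A'\otimes A}\le\tn{A'}\tn A$, because $\|g\otimes F\|_\star=\|g\|\|F\|_\star$ for a row vector $g$.

Let $\cH_t$ be the Banach space of power series $h(z)=\sum_{k\ge0}h_kz^{\otimes k}$, with symmetric coefficients, for which $|h|_t=\sum_k\tn{h_k}t^k$ is finite. We use both scalar and vector values. Note that $\|h(z)\|\le|h|_t$ for $\|z\|\le t$. The preceding inequalities imply, for a scalar series $g$,
\begin{equation}\label{eq:algebra}
|A(h^1,\dots,h^k)|_t\le\tn A\prod_i|h^i|_t,\qquad|gh|_t\le|g|_t|h|_t .
\end{equation}

Let $\xi$ be the centered embedding at some $a\in\cA$ and one of the inputs. The local bound \eqref{eq:mgf} implies
\begin{equation}\label{eq:mom}
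\|v\T\xi\|_{L^p}\le Cp\|v\|,\qquad v\in\mathbb C^K,\quad p\ge1 .
\end{equation}
The sub-Gaussian case needs one further estimate.

\begin{lemma}\label{lem:sg}
Suppose \eqref{eq:mgf} holds for all $v\in\R^K$, and let $d\ge\sqrt K$ be an integer. If $l\ge1$ and $U$ is a complex matrix with $K^l$ columns and at most $d$ rows, which are orthonormal, then $\E\|U\xi^{\otimes l}\|^2\le(Cld)^l$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the law of $\xi$, and let $P'\le e^{4d}P$ be any probability measure. We first show that independent $\xi,\xi'\sim P'$ satisfy
\begin{equation}\label{eq:overlap}
\E_{P'}e^{\lambda\xi\T\xi'}\le e^7,\qquad\lambda=\pm1/(2c_1d).
\end{equation}
Let $Z$ be the sum of $d$ further independent draws from the indicated law. Jensen's inequality, the density bound, and \eqref{eq:mgf} give
\[
\bigl(\E_{P'}e^{\lambda\xi\T\xi'}\bigr)^d\le\E_{P'}e^{\lambda\xi\T Z}\le e^{4d}\,\E_{P'}e^{\|Z\|^2/(8c_1d^2)} .
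\]
For an independent $g\sim N(0,I_K)$,
\[
\E_Pe^{\|Z\|^2/(4c_1d)}=\E_P\E_ge^{g\T Z/\sqrt{2c_1d}}\le\E_ge^{\|g\|^2/4}=2^{K/2}.
\]
Under $P'$, the expectation on the left is at most $e^{4d^2}2^{K/2}\le e^{5d^2}$. Jensen's inequality with exponent $1/(2d)$ then gives $\E_{P'}e^{\|Z\|^2/(8c_1d^2)}\le e^{5d/2}$, which proves \eqref{eq:overlap}. Consequently, for every unit vector $v\in\mathbb C^{K^l}$,
\begin{equation}\label{eq:cond}
\E_{P'}|v^*\xi^{\otimes l}|^2\le\bigl\|\E_{P'}\xi^{\otimes l}(\xi^{\otimes l})\T\bigr\|_{\F}
=\bigl(\E_{P'}(\xi\T\xi')^{2l}\bigr)^{1/2}\le(Cld)^l .
\end{equation}

Take a $1/2$-net $u_1,\dots,u_N$ of the unit sphere in the target space of $U$, with $N\le25^d$. Partition $\R^K$ into measurable sets $E_j$ on which $\|U\xi^{\otimes l}\|\le2|u_j^*U\xi^{\otimes l}|$. Let $P_j$ have density $(\mathbf 1_{E_j}+1/N)/(P(E_j)+1/N)$ relative to $P$. This density is at most $2N\le e^{4d}$. By \eqref{eq:cond},
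\[
\E\|U\xi^{\otimes l}\|^2\le4\sum_j\bigl(P(E_j)+1/N\bigr)\E_{P_j}|u_j^*U\xi^{\otimes l}|^2\le8(Cld)^l ,
\]
which proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
Let $\zeta$ be either $\xi$ or a real function of $Y$ bounded by $1$ in absolute value. For $k\ge1$, the map $A=\E[\zeta(\xi^{\otimes k})\T]/k!$ satisfies $\tn A\le C^k$ for the general norm. The same holds for the sub-Gaussian norm if \eqref{eq:mgf} holds for all $v$.
\end{lemma}
\begin{IEEEproof}
Fix $F_i$ with $\|F_i\|_\star\le1$ and put $F=A(F_1\otimes\dots\otimes F_k)$.

For the general norm, let $(\zeta',\xi')$ be an independent copy of $(\zeta,\xi)$ and put $M_i=F_iF_i^*$, so that $\|M_i\|_{\F}\le1$. Then
\[
FF^*=\frac1{k!^2}\,\E\Bigl[\zeta(\zeta')\T\prod_{i=1}^k\xi\T M_i\xi'\Bigr].
\]
For $p\ge2$ and any complex matrix $M$, conditioning on $\xi'$ and then applying Minkowski's inequality to $\|M\xi'\|^2$ gives, by \eqref{eq:mom},
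\[
\|\xi\T M\xi'\|_{L^p}\le Cp\,\bigl\|\,\|M\xi'\|\,\bigr\|_{L^p}\le Cp^2\|M\|_{\F}.
\]
The same holds for $\zeta$. By duality and H\"older's inequality with $p=k+1$,
\[
\|FF^*\|_{\F}\le\frac1{k!^2}\sup_{\|M\|_{\F}\le1}\E\Bigl[|\zeta\T M\zeta'|\prod_i|\xi\T M_i\xi'|\Bigr]
\le\frac{(C(k+1)^2)^{k+1}}{k!^2}\le C^k .
\]

For the sub-Gaussian norm, split each $F_i$ after its $d$ largest singular values. The first part has Frobenius norm at most $1$, and the second has operator norm at most $d^{-1/2}$. At the cost of a factor $2^k$, and by symmetry of $A$, we may assume that $F_1,\dots,F_j$ are of the first kind and the remaining $l=k-j$ matrices are of the second kind. Fix a projection $\Pi'$ of rank at most $d$. Summing over the columns of $F_1,\dots,F_j$ gives
\[
\|\Pi'F\|_{\F}^2\le\frac{d^{-l}}{k!^2}\sup_{\|v_i\|=1}\|H\|_{\F}^2,\qquad
H=\E\Bigl[\Bigl(\prod_{i=1}^jv_i\T\xi\Bigr)\Pi'\zeta\,(\xi^{\otimes l})\T\Bigr].
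\]
Test $Hv$ against a unit vector and apply the Cauchy--Schwarz inequality, H\"older's inequality, and \eqref{eq:mom}. This gives
\[
\|Hv\|\le(Ck)^{j+1}\|v\T\xi^{\otimes l}\|_{L^2}.
\]
The matrix $H$ has rank at most $d$. Summing the squares over an orthonormal basis of $(\ker H)^\perp$ and using Lemma~\ref{lem:sg} yields $\|H\|_{\F}^2\le(Ck)^{2j+2}(Ckd)^l$. For $l=0$, this follows without that lemma. Therefore $\|\Pi'F\|_{\F}\le(Ck)^{k+1}/k!\le C^k$.
\end{IEEEproof}

For small $z$, we have
\[
\nabla b(a+z,x)-\nabla b(a,x)=\E[\xi e^{z\T\xi}]\big/\E e^{z\T\xi}.
\]
By Lemma~\ref{lem:key}, there is a constant $t_0<\min\{1,\rho/2\}$ for which the numerator has norm at most $C$ in $\cH_{t_0}$ and $|\E e^{z\T\xi}-1|_{t_0}\le1/2$. Inverting the denominator by a geometric series and using \eqref{eq:algebra}, we obtain
\begin{equation}\label{eq:grad}
|\nabla b(a+\cdot,x)-\nabla b(a,x)|_{t_0}\le C,\qquad a\in\cA .
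\end{equation}
This holds in either case for every demonstration, and hence for $\bar b$. For the query, it holds with the general norm.

\subsection{Polynomial approximation}
Fix $\alpha\in\cA$ and put $\mu=\nabla\bar b(\alpha)$. Write $\Psi(\mu+z)=\sum_{k=0}^mA_kz^{\otimes k}$ with $A_k$ symmetric.

\begin{lemma}\label{lem:poly}
There is a constant $t\in(0,1)$ such that, for every $m\ge1$ and $\alpha\in\cA$,
\[
\|A_0-\alpha\|+\|A_1-\bar J(\alpha)^{-1}\|_{\op}\le C\tau^m,\qquad\tn{A_k}\le C^k\quad(k\ge1).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\lambda_0\in[0,1]$, and let $a$ minimize
\[
(1-\lambda_0)\|a\|^2/2+\lambda_0\bigl(\bar b(a)-\mu\T a\bigr)
\]
over $\|a\|\le R+\rho/2$. The function $\bar b(a)-\mu\T a$ has the unique minimizer $\alpha$, so comparison with $\alpha$ gives $\|a\|\le\|\alpha\|$. Thus $a\in\cA$, and $a$ solves \eqref{eq:ridge} at $(\lambda,\nu)=(\lambda_0,\mu)$.

Write $\nabla\bar b(a+h)=\nabla\bar b(a)+\bar J(a)h+Q(h)$. By \eqref{eq:algebra} and \eqref{eq:grad}, on a ball $|h|_t\le\delta\le t_0/2$ of $\cH_t$, the map $Q$ is bounded by $C\delta^2$ and has Lipschitz constant at most $C\delta$. These constants do not depend on $t$. Put
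\[
H=(1-\lambda_0)I+\lambda_0\bar J(a),\qquad g=\nabla\bar b(a)-\mu-a .
\]
Then $H\succeq\min\{1,c_2\}I$ and $\|g\|\le C$. For $u=a+h$ and $\nu=\mu+z$, equation \eqref{eq:ridge} is equivalent to
\[
h=H^{-1}\bigl[\lambda z-\lambda Q(h)-(\lambda-\lambda_0)\bigl(g+(\bar J(a)-I)h\bigr)\bigr].
\]
The series $z$ has norm $t$. If $|\lambda-\lambda_0|<t<1$, the right-hand side is bounded by $C(t+\delta^2)$ on the ball and has Lipschitz constant at most $C(t+\delta)$. Choose $\delta$, and then $t$, so small that it is a contraction of the ball into itself. These choices depend only on $(R,\rho,c_1,c_2)$. The iterates from $h=0$ are holomorphic in $\lambda$ and converge uniformly. We obtain a holomorphic $\cH_t$-valued solution $u(\lambda)$ on the disc $|\lambda-\lambda_0|<t$, with $|u(\lambda)|_t\le R+\delta$.

For $\lambda\in[0,1]$ in this disc and real $z$ with $\|z\|\le t$, the value $u(\lambda)(z)$ is real and belongs to $\cA^+$. By strict convexity, \eqref{eq:ridge} has at most one solution there. Two overlapping discs share an interval of $[0,1]$, so their solutions agree by the identity theorem. Hence $u$ is holomorphic and bounded on
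\[
\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<t\}.
\]
Moreover, $u(0)=0$ and $u(1)(z)=\alpha+\bar J(\alpha)^{-1}z+O(\|z\|^2)$.

For $|w|<1$, we have $-t/2<\operatorname{Re}\phi(w)<1+t/2$ and $|\operatorname{Im}\phi(w)|<\pi t/4$, so $\phi(w)\in\Omega$. By uniqueness of the formal solution, the Taylor coefficients of $u(\phi(w))$ are $p_k(\mu+\cdot)$. Cauchy's estimate gives $|p_k(\mu+\cdot)|_t\le R+\delta$. Evaluating at $w=\tau$, we get
\[
|\Psi(\mu+\cdot)-u(1)|_t\le C\tau^m .
\]
Together with $|u(1)|_t\le C$, this proves both assertions.
\end{IEEEproof}

\subsection{Variance of the U-statistic}
If $n<C_0d$, then $\ell(\alpha)\le c_1R^2/2$, and \eqref{eq:goal} holds. From now on, let $n\ge C_0d$. Then $\tau^m\le d/n$, and $md/n$ is as small as we wish when $C_0$ is large. Put $\xi_i=T_i-\E T_i$.

\begin{lemma}\label{lem:var}
We have $\hat\Psi-\alpha=L+N$, where $L=\sum_iB_i\xi_i$ for deterministic matrices $B_i$, and
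\[
\|nB_i-\bar J(\alpha)^{-1}\|_{\op}\le Cd/n,\qquad\E[LN\T]=0,\qquad\E\|\Pi N\|^2\le C\omega d^2/n^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\Delta_i=\E T_i-\mu$. Then $\sum_i\Delta_i=0$, and $\|\Delta_i\|\le D:=2c_1R$ because $\nabla b(0,x_i)=0$. By the defining property of $\hat\Psi$,
\[
\hat\Psi=\sum_{k=0}^m\binom nk^{-1}\sum_{|S|=k}A_k\bigotimes_{i\in S}(\xi_i+\Delta_i)
=\sum_{|S|\le m}B_S\,\xi_S,\qquad\xi_S=\bigotimes_{i\in S}\xi_i .
\]
Here $S\subseteq\{1,\dots,n\}$, and for $|S|=j$,
\begin{equation}\label{eq:BS}
B_S=\sum_{l=0}^{m-j}\binom n{j+l}^{-1}A_{j+l}(I^{\otimes j}\otimes e_l),
\end{equation}
where $e_l$ is the $l$-th elementary symmetric polynomial of $(\Delta_i)_{i\notin S}$ in the symmetric tensor algebra.

The terms with $l\ge1$ arise from the unequal means, and we show that they are small. Newton's identity reads
\[
\sum_{l\ge0}e_ls^l=\exp\Bigl(\sum_{p\ge1}\frac{(-1)^{p-1}s^p}p\sum_{i\notin S}\Delta_i^p\Bigr).
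\]
Since $\|\sum_{i\notin S}\Delta_i\|\le jD$, it expresses $e_l$ as a linear combination of symmetric products of unit vectors. The total absolute weight $\epsilon_l$ of this combination is at most the coefficient of $s^l$ in
\[
\exp\Bigl(jDs+n\sum_{p\ge2}(Ds)^p/p\Bigr).
\]
Thus $\epsilon_1\le jD$. Evaluating this series at $s=\sqrt{l/n}/(2D)$ gives $\epsilon_l\le e^{j+l}(2D\sqrt{n/l})^l$. As $m\le n/2$, we also have
\[
\binom nj\Big/\binom n{j+l}=\binom{j+l}j\Big/\binom{n-j}l\le2^{j+l}(2l/n)^l .
\]
Multiply \eqref{eq:BS} by $\binom nj$ and use Lemma~\ref{lem:poly}. The term $l=0$ is $A_j$. In the norm $\tn\cdot$, the term $l=1$ is at most $C^{j+1}/n$, and each term with $l\ge2$ is at most $C^j(C\sqrt{l/n})^l$. We may assume $C\sqrt{m/n}\le1/2$, so that $(C\sqrt{l/n})^l\le C^2l\,2^{2-l}/n$. Summing gives
\begin{equation}\label{eq:BSbound}
\tn{\tbinom njB_S-A_j}\le C^{j+1}/n .
\end{equation}

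Set $B_i=B_{\{i\}}$ and $N=B_\emptyset-\alpha+\sum_{|S|\ge2}B_S\xi_S$. Lemma~\ref{lem:poly} and \eqref{eq:BSbound} give the asserted bound on $B_i$, as well as $\|B_\emptyset-\alpha\|\le Cd/n$. The $\xi_i$ are independent and centered, so $\E[\xi_S\xi_{S'}\T]=0$ for $S\ne S'$. In particular, $\E[LN\T]=0$. Moreover, $\E[\xi_S\xi_S\T]\preceq c_1^jI$ for $|S|=j$. By \eqref{eq:frob} and \eqref{eq:BSbound},
\[
\E\|\Pi N\|^2\le\frac{Cd^2}{n^2}+\omega\sum_{j=2}^m\binom nj^{-1}(Cd)^j
\le\frac{Cd^2}{n^2}+\omega\sum_{j=2}^m\Bigl(\frac{Cjd}n\Bigr)^j .
\]
When $Cmd/n\le1/2$, the last sum is at most $(Cd/n)^2\sum_{j\ge2}j^22^{2-j}$. This proves the lemma.
\end{IEEEproof}

\subsection{Expansion of the KL divergence}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Put $u=\Pi L$, $v=\Pi N$, $J=J(\alpha;x_{\mathrm Q})$, and $\kappa=\nabla^3b(\Pi\alpha,x_{\mathrm Q})/6$. The KL divergence at the query is
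\[
\mathcal D=b(\hat\alpha,x_{\mathrm Q})-b(\Pi\alpha,x_{\mathrm Q})-\nabla b(\Pi\alpha,x_{\mathrm Q})\T(\hat\alpha-\Pi\alpha),
\]
which is at most $C$ by Assumption~1. We claim that
\begin{equation}\label{eq:taylor}
\mathcal D\le\tfrac12u\T Ju+u\T Jv+\kappa(u,u,u)+C(\|u\|^4+\|v\|^2).
\end{equation}
If $\|u\|+\|v\|\le t_0/2$, then $\hat\alpha-\Pi\alpha=u+v$. By \eqref{eq:grad}, $\kappa$ has multilinear operator norm at most $C$, and
\[
\mathcal D\le\tfrac12(u+v)\T J(u+v)+\kappa(u+v,u+v,u+v)+C\|u+v\|^4 .
\]
Expanding and using $\|u\|^2\|v\|\le\|u\|^4+\|v\|^2$ gives \eqref{eq:taylor}. If instead $\|u\|+\|v\|>t_0/2$, then $\|u\|^4+\|v\|^2\ge c$. In that case, $\mathcal D$ and the absolute values of the first three terms in \eqref{eq:taylor} are all at most $C(\|u\|^4+\|v\|^2)$, so the claim holds again.

We now take expectations using Lemma~\ref{lem:var}. Since $\tr J\le c_1q$,
\[
\tfrac12\E u\T Ju=\tfrac12\sum_i\tr\{JB_iJ(\alpha;x_i)B_i\T\}\le\frac{r(\alpha)}n+\frac{Cqd}{n^2}.
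\]
The term $u\T Jv$ has mean zero. The vector $u$ is a sum of independent centered vectors in a space of dimension at most $q$, and $\|B_i\|_{\op}\le C/n$. Hence \eqref{eq:mom} gives
\[
|\E\kappa(u,u,u)|\le C\sum_i\E\|\Pi B_i\xi_i\|^3\le\frac{Cq^{3/2}}{n^2}.
\]
Each coordinate of $u$ in an orthonormal basis of that space has fourth moment at most $C/n^2$, so $\E\|u\|^4\le Cq^2/n^2$. Finally, $\E\|v\|^2\le C\omega d^2/n^2$. Since $qd\le q^2+d^2$, these estimates prove \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:event}]
Use the general norm and put $\psi(a)=P^{(a)}(\mathcal E|x_{\mathrm Q})$. For $a\in\cA$, with $\xi$ the centered query embedding at $a$,
\[
\psi(a+z)=\E[\mathbf 1_{\mathcal E}(Y)e^{z\T\xi}]\big/\E e^{z\T\xi}.
\]
As in \eqref{eq:grad}, Lemma~\ref{lem:key} gives $|\psi(a+\cdot)|_{t_0}\le C$. By \eqref{eq:algebra}, composing $\psi$ with the local solutions in the proof of Lemma~\ref{lem:poly} gives bounded holomorphic $\cH_t$-valued functions. They agree on overlaps for the same reason as before. The coefficient of $w^k$ in $\psi(u(\phi(w)))$ is a polynomial of degree at most $k$ in $\nu=\mu+z$, and this polynomial does not depend on $\alpha$.

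Truncate at degree $m$ in $w$, set $w=\tau$, and take the U-statistic. The proofs of Lemmas~\ref{lem:poly} and~\ref{lem:var} apply with $\psi(\alpha)$ and $\nabla\psi(\alpha)\T\bar J(\alpha)^{-1}$ in place of $\alpha$ and $\bar J(\alpha)^{-1}$. Since the values are scalar, \eqref{eq:frob} holds without $\Pi$ and with $\omega=1$. The error is therefore $L+N$ with $\E L^2\le C/n$ and $\E N^2\le CK/n^2$. For $n<C_0\sqrt K$, a constant estimator suffices.
\end{IEEEproof}

\end{document}
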